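# What Conditional Fairness Guarantees: Expected Running Times in Qualitative Numerical Planning with Fair Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

FOND⁺ planning makes it possible to combine the fairness assumption of strong-cyclic planning with those of qualitative numerical planning (QNP). We determine what this combination means for the concrete problems that a QNP stands for. Take a QNP with $k$ numerical variables, extended with adversarial actions and with fair actions on boolean variables. Consider its finite instances in which the variables range over $\{0,\dots,N\}$ and change by arbitrary amounts, and each fair outcome has probability at least a fixed $p>0$. We prove that the optimal expected time to the goal in the worst such instance is $\Theta(N^d)$ for an integer $0\le d\le k$, or $\exp(\Theta(N^d))$ for an integer $1\le d\le k$, or infinite for large $N$. All these classes occur. The class is independent of $p$ and computable in exponential time. It is attained by one memoryless policy that sees only the boolean variables and which numerical variables are zero. The FOND⁺ solutions are exactly the policies of this kind whose worst-case expected time is polynomial. Thus FOND⁺ is incomplete for solving all the finite instances, but complete for solving them in polynomial expected time. The results follow from the same classification for turn-based stochastic games with counters that are decremented and refilled.

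## Introduction

A qualitative numerical problem (QNP) describes infinitely many planning instances by means of variables that go up and down by unspecified amounts (Srivastava et al. 2011; Bonet and Geffner 2020). A strong-cyclic problem describes infinitely many Markov decision processes (MDPs) by means of outcomes with unspecified probabilities (Cimatti et al. 2003). In each case a fairness assumption replaces the missing numbers. Rodriguez et al. (2021, 2022) introduced FOND⁺ planning so that such assumptions can be written down and used together. Their expressive benchmark families are QNPs with added fair and adversarial actions.

It is natural to ask what the combined assumptions say about the instances. The expected answer is that a policy is a FOND⁺ solution iff it solves all of them. For finite instances this is false. Consider a walker on a beam who may fall at each step and must then start again. She crosses every finite beam with probability one. Yet the trajectory in which she alternates steps and falls forever satisfies both fairness assumptions, so the FOND⁺ problem has no solution. Domains of this kind are among the benchmarks for learning general FOND policies (Hofmann and Geffner 2024).

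The walker needs time exponential in the length of the beam, and we show that such a cost is the only reason for the discrepancy. We do so by finding all the rates at which the expected time can grow. The instances are the finite MDPs that comply with the QNP, keep its $k$ variables in $\{0,\dots,N\}$, and give each fair outcome probability at least a fixed $p$. Fair actions change only boolean variables, and times are worst cases over these instances. The results are the following.

1. The optimal expected time is $\Theta(N^d)$, or $\exp(\Theta(N^d))$, for an integer $d\le k$, or else it is eventually infinite (Theorem 8).
2. One memoryless qualitative policy attains this growth class. A controller that is designed for the instance, sees the numbers and remembers the past cannot improve on the class (Theorem 8).
3. A policy is a FOND⁺ solution iff its expected time is polynomial. If there is no FOND⁺ solution, there are instances on which every controller needs at least exponential expected time (Theorem 10).
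4. The class and the policy can be computed in exponential time. This gives a complete planner for the problems that FOND⁺ misses (Theorem 12).

The main difficulty lies in the exponential classes. Some unlucky outcomes erase the progress made on a variable, while others only cost time, and the two kinds can be nested. We handle them with a recursion that accounts separately for time and for luck.

We first recall FOND⁺ planning, define the instances and give an example. We then analyze games with counters and derive the results for planning. Complexity and related work come last.

## FOND⁺ Planning

A FOND problem $P$ has a finite set of states, an initial state $s_0$, goal states, and a non-empty set $F(a,s)$ of successors for each action $a$ applicable in $s$. We assume that $s_0$ is not a goal state. A **policy** $\pi$ is a partial map from non-goal states to applicable actions. Its maximal trajectories start in $s_0$ and either are infinite or end where $\pi$ is undefined.

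**Definition 1** (Rodriguez et al. 2021). A FOND⁺ problem $P_c=\langle P,C\rangle$ adds to $P$ a set $C$ of assumptions $A/B$, where $A$ and $B$ are disjoint sets of actions. A trajectory **violates** $A/B$ if it contains finitely many actions from $B$ and, for some $a\in A$, $s$ and $s'\in F(a,s)$, it executes $a$ in $s$ infinitely often but with outcome $s'$ only finitely often. It is **fair** if it violates no assumption. A policy **solves** $P_c$ if all its fair maximal trajectories end in a goal state.

## QNPs with Fair Actions

A **mixed QNP** $Q$ has boolean atoms and a set $V$ of $k$ numerical variables. Preconditions and goals are conjunctions of boolean literals and literals $X=0$ or $X>0$. An action has a boolean effect $\mathit{oneof}(E_1,\dots,E_r)$, with $r\ge1$, and may increment some variables and decrement others. Decrementing $X$ requires the precondition $X>0$.

Each action is labeled **fair** or **adversarial**, and fair actions have no numerical effects. A numerical effect that depends on a fair outcome is written as a second action enabled by that outcome.

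An **abstract state** assigns truth values to the atoms and to the conditions $X=0$, and $Q$ specifies the initial one. The direct translation of $Q$ is the FOND problem over abstract states in which an increment yields $X>0$ and a decrement yields $X=0$ or $X>0$. Policies for $Q$ are policies for this problem.

The FOND⁺ problem $P_c(Q)$ adds the assumption $A/\emptyset$, with $A$ the set of fair actions. For each $X\in V$ it also adds $A_X/B_X$, where $A_X$ and $B_X$ contain the actions that decrement and increment $X$. An infinite trajectory is then fair iff

- **(F1)** each fair action executed infinitely often in a state yields each of its outcomes there infinitely often, and
- **(F2)** each variable decremented infinitely often is incremented infinitely often.

Indeed, under (F2) no $A_X/B_X$ can be violated. If (F2) fails for $X$, then $X=0$ cannot occur once the increments have stopped, as it would disable all further decrements. Hence $A_X/B_X$ is violated.

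Fix $p>0$ such that no action has more than $1/p$ boolean outcomes.

**Definition 2** (Instances). An **instance of $Q$ of size $N\ge1$** is a finite MDP in which each state assigns truth values to the atoms and values in $\{0,\dots,N\}$ to the variables, subject to the following.

1. The initial state has abstract state $s_0$. Goals and applicable actions are determined by the abstract state.
2. Each transition applies one of the boolean outcomes of its action. It lowers the decremented variables, raises the incremented ones unless they already equal $N$, and preserves the others.
3. For a fair action, each abstract successor has probability at least $p$.

States may carry further information. The amounts of change and the adversarial outcomes are up to the instance.

A **controller** for an instance $M$ is any way of choosing actions in $M$, possibly randomized and dependent on the full history. Let $\mathrm{time}(M,\sigma)$ be the expected number of actions that controller $\sigma$ needs to reach a goal. It is infinite if the goal is missed with positive probability.

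**Definition 3** (Running times). With $M$ ranging over the instances of size $N$, let
$$\mathrm{Opt}_Q(N)=\sup_M\inf_\sigma \mathrm{time}(M,\sigma),\qquad \mathrm{Time}_\pi(N)=\sup_M \mathrm{time}(M,\pi).$$
The **growth classes** for $k$ variables are
$$\Theta(1),\ \Theta(N),\ \dots,\ \Theta(N^k),\qquad e^{\Theta(N)},\ \dots,\ e^{\Theta(N^k)},\qquad \infty,$$
where $\infty$ contains the functions that are infinite for all large $N$.

Clearly $\mathrm{Opt}_Q\le\mathrm{Time}_\pi$ for every policy $\pi$. Hidden constants may depend on the problem and on $p$, but never on $N$.

## Example

For $d\ge1$ and $0\le f\le d$, the problem $Q_{d,f}$ has variables $X_1,\dots,X_d$. They are positive initially and must all become zero. The action $a_i$ requires $X_1=\dots=X_{i-1}=0$ and $X_i>0$. It decrements $X_i$ and increments $X_1,\dots,X_{i-1}$.

Before each such step, the agent must execute a fair action with outcomes *ok* and *slip*. After *ok* it executes the applicable $a_i$. After *slip* it must execute an action that increments $X_1,\dots,X_f$, and then try again.

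Read $X_d\cdots X_1$ as a number in base $N+1$. Every $a_i$ lowers this number. Let $M$ be the instance in which variables start at $N$, are incremented to $N$ and are decremented by one, and both outcomes have probability $1/2$.

- If $f=0$, slips are harmless. At most $(N+1)^d-1$ actions $a_i$ are needed, and $M$ needs that many. The class is $\Theta(N^d)$.
- If $f\ge1$, then $M$ needs $(N+1)^f-1$ consecutive *ok* outcomes. In every instance, $(N+1)^f$ consecutive *ok* outcomes reach the goal or lower $X_d\cdots X_{f+1}$, which never rises. The class is $e^{\Theta(N^f)}$.

The classes $\Theta(1)$ and $\infty$ are trivial to obtain, so all $2k+2$ classes occur.

The problem $Q_{1,1}$ is the walker of the introduction. The problem $Q_{d,1}$ shows that the exponent cannot be read off the shortest successful trajectory. In $M$ that trajectory has about $N^d$ lucky outcomes, but the class is $e^{\Theta(N)}$.

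## Counter Arenas

**Definition 4** (Arenas). An **arena** $G$ is a finite directed multigraph with two terminal vertices, the goal $\top$ and the dead end $\bot$. Each other vertex is **inner**, has an outgoing edge, and belongs to the **agent**, the **adversary** or **chance**. There is a set $V$ of $k$ counters. Each edge **decrements** some counters and **refills** some others.

The **load** of a counter after a finite path is the number of its decrements since its last refill, or since the start if there was none. The **finishing time** $T_N$ is the first time at which the path is at $\top$ or some load exceeds the **budget** $N$. It is infinite if this never happens, even when the path ends in $\bot$.

The agent wants to finish. Exceeding the budget counts as finishing because an instance of size $N$ cannot let it happen.

Assume that chance vertices have at most $1/p$ edges. A **run** from $v$ is a random maximal path from $v$ in which, at a chance vertex, each edge has probability at least $p$ given the past. Nothing is required at the other vertices unless the run is said to follow a policy or a strategy. A **policy** on a set $W$ selects an edge at each agent vertex of $W$. A **strategy** may depend on the past and on $N$.

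We use two facts repeatedly.

- Given a prefix of a run, the remainder is a run. If loads are counted afresh on the remainder, the true load is at least the fresh load, and at most the fresh load plus the load at the cut.
- Suppose a process behaves as a run of an arena $H$ until it is stopped or a player chooses an edge missing from $H$. It can instead be continued inside $H$, under the same policy or strategy. So bounds for runs of $H$ apply to what happens before that point.

The arena $G(Q)$ has the numerical variables as counters. It has an agent vertex for each non-goal abstract state $s$, with an edge to $\bot$ and an edge to a vertex $(s,a)$ for each applicable $a$. The vertex $(s,a)$ belongs to chance if $a$ is fair and to the adversary otherwise. It has an edge for each $s'\in F(a,s)$, leading to $s'$, or to $\top$ if $s'$ is a goal. These edges decrement the variables that $a$ decrements and refill those that $a$ increments.

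The arena $G(Q,\pi)$ keeps at each agent vertex only the edge selected by $\pi$. Where $\pi$ is undefined, this is the edge to $\bot$.

## Winning Sets for Time and Luck

A **scale** $\theta$ is one of the symbols $\mathsf{Pol}_d$, for $d\ge0$, or $\mathsf{Exp}_d$, for $d\ge1$. In an arena with $k$ counters it determines a **top level** $m$ and two time bounds, with constants $K,c>0$:

| $\theta$ | $m$ | $\mathrm{short}(N)$ | $\mathrm{long}(N)$ |
|---|---|---|---|
| $\mathsf{Pol}_d$, $d<k$ | $1$ | $KN^d$ | $cN^{d+1}$ |
| $\mathsf{Pol}_d$, $d\ge k$ | $1$ | $KN^d$ | $\exp(cN)$ |
| $\mathsf{Exp}_d$ | $d+1$ | $\exp(KN^d)$ | $\exp(cN^{d+1})$ |

For each **level** $0\le j\le m$ we define a set $W_j(G,\theta)$ of inner vertices. From $W_0$ the agent will be able to finish in short expected time. From $W_j$, for $j\ge1$, it will be able to finish in short time with a probability comparable to that of $O(N^{j-1})$ lucky outcomes.

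The definition uses three operations.

- $\mathrm{safe}(S)$ is the largest $Y\subseteq S$ in which each agent vertex has some edge into $Y\cup\{\top\}$ and each other vertex has only such edges. The arena $G^+[Y]$ keeps these vertices and edges.
- $\mathrm{trap}(S)$ is the largest $Z\subseteq S$ in which each adversary vertex has some edge into $Z\cup\{\bot\}$ and each other vertex has only such edges. The arena $G^-[Z]$ keeps these vertices and edges.
- For a non-empty set $U$ of counters and a set $D$ of inner vertices, $H[U,D]$ is obtained from $H$ as follows. Each edge that refills a counter in $U$ is redirected to $\bot$. Each other edge that decrements a counter in $U$ is redirected to $\top$ if its head is in $D$, and to $\bot$ otherwise. The counters in $U$ are then deleted.

The sets $\mathrm{safe}(S)$ and $\mathrm{trap}(S)$ are computed by deleting offending vertices one at a time. A surviving chance vertex never loses an edge. We say that an edge **touches** $U$ if it decrements or refills a counter in $U$.

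**Definition 5** (Winning sets). Let $\theta'=\mathsf{Pol}_{d-1}$ if $\theta=\mathsf{Pol}_d$ with $d\ge1$, and $\theta'=\theta$ if $\theta=\mathsf{Exp}_d$.

1. **$W_0(G,\theta)$.** Start with $Y$ as the set of all inner vertices. Repeat $Y:=W_m(G^+[\mathrm{safe}(Y)],\theta)$ until $Y$ does not change. Return $Y$.
2. **$W_j(G,\theta)$ for $1\le j\le m$.** Start with $Z$ as the set of all inner vertices. Set $Z:=\mathrm{trap}(Z)$ and $H:=G^-[Z]$, and compute the following **candidates**:
   - $\mathrm{Drain}_j(H,U,\theta)$ for each non-empty $U\subseteq V$, unless $\theta=\mathsf{Pol}_0$;
   - $W_0(H,\theta)$, if $j<m$.

   If some candidate is non-empty, remove one such candidate from $Z$ and repeat from the computation of $\mathrm{trap}(Z)$. Otherwise return the inner vertices outside $Z$.
3. **$\mathrm{Drain}_j(H,U,\theta)$.** Start with $D$ as the set of all inner vertices of $H$. Repeat $D:=D\cap W_{j-1}(H[U,D],\theta')$ until $D$ does not change. Return $W_{j-1}(H[U,D],\theta')$, which contains $D$.

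The recursion is well founded. Levels strictly between $0$ and $m$ call level $0$, level $0$ calls level $m$, and every other call to a winning set has fewer counters.

In a Drain candidate the agent can force decrements in $U$ again and again without a refill. It must do so $\Theta(N)$ times, which costs one level. The candidate $W_0(H,\theta)$ accounts for attempts that can be repeated safely, which cost time but no luck.

**Theorem 6.** Let $W=W_j(G,\theta)$. There is a policy $\pi$ on $W$, independent of $N$ and $p$, and there are constants $K,c>0$, such that the following hold for all large $N$.

**(A)** Every run from $W$ that follows $\pi$ while in $W$ satisfies
$$\mathbb E[T_N]\le\mathrm{short}(N)\ \text{ if } j=0,\qquad \Pr[T_N\le \mathrm{short}(N)]\ge \exp(-KN^{j-1})\ \text{ if } j\ge1.$$

**(B)** From each inner vertex outside $W$, the adversary has a strategy under which every run satisfies
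$$\Pr[T_N\le\mathrm{long}(N)]\le\exp(-cN^j).$$

*Proof.* We use induction on the recursion. There are finitely many calls, and both claims become weaker as $K$ grows and $c$ shrinks, so all the calls can share their constants. Let $n$ be the number of inner vertices. The case $n=0$ is vacuous.

The vertices deleted from $Y$ or $Z$ form at most $n$ **layers**, ordered by time of deletion. A layer is either a single vertex deleted by safe or trap, or a set deleted as the result of a recursive call.

**Claim (A) for $j=0$.** At the end, $Y=\mathrm{safe}(Y)=W_m(G^+[Y],\theta)$. Use the policy of this last call. Its runs are runs of $G^+[Y]$, so they stay in $Y$ until they reach $\top$.

Cut time into blocks of $t=\lceil\mathrm{short}(N)\rceil$ steps. An unfinished run finishes in the next block with conditional probability at least $q=\exp(-KN^{m-1})$. Hence $\mathbb E[T_N]\le t/q$. This is $O(N^d)$ for $\mathsf{Pol}_d$, where $m=1$, and $\exp(O(N^d))$ for $\mathsf{Exp}_d$, where $m=d+1$.

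**Claim (A) for $j\ge1$.** The layers partition $W$, and we define $\pi$ separately on each. We show that, from any vertex in a layer, the run finishes or enters an earlier layer within short time with probability $\exp(-O(N^{j-1}))$. Applying this at most $n$ times proves the claim.

A vertex deleted by trap has an edge to $\top$ or to an earlier layer. If it belongs to the adversary, all its edges are of this kind. If it belongs to the agent, $\pi$ selects one. So one step suffices with probability at least $p$.

Now consider a candidate computed in $H=G^-[Z]$. The run is a run of $H$ until the adversary takes a missing edge, and such an edge leads to $\top$ or to an earlier layer. It is therefore enough to consider runs of $H$. For the candidate $W_0(H,\theta)$, use its policy and Markov's inequality.

For a candidate $W'=W_{j-1}(H[U,D],\theta')\supseteq D$, use the policy of that call. Cut the run after each edge that touches $U$. A piece that starts in $W'$ is a run of $H[U,D]$. If it finishes as such, there are two possibilities. Either some load exceeds $N$, so that the whole run has finished. Or its last edge decrements a counter in $U$, refills none in $U$, and ends in $D\subseteq W'$. After $kN+1$ pieces of the second kind, some counter in $U$ has load above $N$.

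Let $t'$ be the short bound of the call. Then $(kN+1)t'$ is a short bound for $\theta$.

- If $j=1$, each piece finishes in expected time at most $t'$. So $\mathbb E[T_N]\le(kN+1)t'$, and Markov's inequality applies.
- If $j\ge2$, each piece finishes within $t'$ steps with conditional probability at least $\exp(-KN^{j-2})$. So $T_N\le(kN+1)t'$ with probability at least $\exp(-K(kN+1)N^{j-2})$.

**Claim (B) for $j=0$.** The layers now partition the complement of $W$. Let $b=\lfloor N/n\rfloor-1$ and $h=\mathrm{long}(b)$. The adversary plays in stages, and counts loads afresh in each stage.

A stage that starts at a vertex deleted by safe lasts one step. It *fails* unless it leads to $\bot$ or to an earlier layer. The vertex has an edge of that kind, and has only such edges if it belongs to the agent. So the adversary can keep the probability of failure at most $1-p$.

In a stage that starts in a layer $Y\setminus W_m(G^+[Y],\theta)$, the adversary plays the strategy of that call for budget $b$. The stage ends if the agent takes an edge missing from $G^+[Y]$, which leads to $\bot$ or to an earlier layer. The stage *fails* if it finishes for budget $b$ before that. It fails within $h$ steps with conditional probability at most $\exp(-cb^m)\le1/2$.

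After a failure the adversary plays arbitrarily. There are at most $n$ stages, so with probability at least $(p/2)^n$ none fails within $h$ steps of its start. In that event, during the first $h$ steps of the run, $\top$ is not reached and each stage adds at most $b+1$ to any load. Since $n(b+1)\le N$, we get $\Pr[T_N\le h]\le1-(p/2)^n$. As $b=\Theta(N)$, this proves the claim.

**Claim (B) for $j\ge1$.** Let $Z$ and $H$ be the final values in Definition 5. The adversary uses only edges of $H$, so $\top$ is never reached. If $k=0$, then $T_N=\infty$. If $k\ge1$ and $\theta=\mathsf{Pol}_0$, it suffices that $T_N>N$. Assume that neither case holds.

All the candidates are empty. So for each non-empty $U$, the iteration in Drain produces a chain
$$Z=D^U_0\supsetneq D^U_1\supsetneq\dots\supsetneq\emptyset .$$
The **$U$-rank** of $v\in Z$ is the index $i<n$ with $v\in D_i^U\setminus D_{i+1}^U$. For this $i$ we have $v\notin W_{j-1}(H[U,D_i^U],\theta')$. Put
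$$R=kn+1,\qquad L=\lfloor N/(2R)\rfloor,\qquad b=L-1 .$$

*The strategy.* The adversary plays in **rounds**, and in each round it tries to get every counter refilled. A round starts with $U=V$ and consists of stages, in each of which loads are counted afresh.

While $U\neq\emptyset$, let $i$ be the $U$-rank of the current vertex. The adversary plays the strategy given by (B) for $H[U,D^U_i]$, with level $j-1$, scale $\theta'$ and budget $b$. The stage ends with the first edge that touches $U$ or raises a fresh load above $b$. It **fails** if this edge makes it finish as a run of $H[U,D_i^U]$, and the round is then **aborted**. Otherwise, unless the run has ended in $\bot$, one of two things has happened:

- the edge refilled some counters in $U$, and these are now removed from $U$; or
- the edge refilled no counter in $U$ and led outside $D_i^U$, to a vertex of smaller $U$-rank.

If $U$ becomes empty and $j=m$, the round is **complete**. If $j<m$, it is complete after one more stage, the **waiting stage**. In that stage the adversary plays the strategy given by (B) for $H$, with level $0$, scale $\theta$ and budget $b$, until a fresh load exceeds $b$. This strategy exists because $W_0(H,\theta)=\emptyset$.

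A new round begins whenever one is aborted or complete. A stage need not end. A round has at most $n$ stages for each of at most $k$ non-empty sets $U$, and hence at most $R$ stages in all.

*The loads.* Until a counter is refilled in the current round, it belongs to $U$ and is decremented at most once per stage. After it is refilled, its load stays at most $R(b+1)=RL$ for the rest of the round. A complete round refills every counter. So in the $i$-th round after the last complete one, or after the start, every load is at most $RL+iR$. This is at most $N$ when $i\le L$. We conclude:

> $(*)$ If $T_N\le t$, then by time $t$ there have been $L$ consecutive aborted rounds, directly after a complete round or at the start.

*The probability of abortion.* Let $h$ be at most the long bound, for budget $b$, of every strategy used in a stage. We choose it below. Call a round **quick** if it is aborted within $h$ steps of its start.

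Given the past, a stage fails within $h$ steps with probability at most $\varepsilon=\exp(-cb^{j-1})$. So, given the past, a round is quick with probability at most
$$\alpha=1-(1-\varepsilon)^R .$$
For $j=1$ this is a constant below $1$. For $j\ge2$ it is at most $R\varepsilon$. In both cases
$$\alpha^L\le\exp(-\Omega(N^j)).$$

*Case 1: $\theta=\mathsf{Exp}_d$ and $j=m$, or $\theta=\mathsf{Pol}_d$ and $d\ge k$.* We can take $h=\exp(cb^m)$. For $\mathsf{Pol}_d$, this is because the arenas $H[U,D]$ have at most $k-1\le d-1$ counters. For $t\le h$, every round aborted by time $t$ is quick, and there are at most $t$ choices for the first round in $(*)$. Thus $\Pr[T_N\le t]\le t\alpha^L$. Taking $t=\min(h,\alpha^{-L/2})$ proves the claim.

*Case 2: $\theta=\mathsf{Exp}_d$ and $j<m$.* Take $h=\exp(cb^m)$ again. A union bound over $h$ rounds is now too weak, and the waiting stages take its place. A waiting stage ends within $h$ steps with conditional probability at most $e^{-c}$. So at least $i$ rounds are completed by time $h$ with probability at most $e^{-ci}$. By $(*)$,
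$$\Pr[T_N\le h]\le\sum_{i\ge0}e^{-ci}\alpha^L\le\exp(-\Omega(N^j)).$$

*Case 3: $\theta=\mathsf{Pol}_d$ and $1\le d<k$.* Here $j=1$, and $h=cb^d$ is a valid choice for large $N$. Let
$$t=(1-\alpha)Lh/2=\Theta(N^{d+1}).$$
Among $L$ rounds aborted by time $t$, at most $(1-\alpha)L/2$ last more than $h$ steps. So at least $(1+\alpha)L/2$ of them are quick. For a given first round, the Azuma–Hoeffding inequality bounds the probability of this by $\exp(-(1-\alpha)^2L/8)$. By $(*)$,
$$\Pr[T_N\le t]\le t\exp(-(1-\alpha)^2L/8)\le\exp(-\Omega(N)).\qquad\blacksquare$$

## Growth Rates

Order the scales as $\mathsf{Pol}_0,\dots,\mathsf{Pol}_k,\mathsf{Exp}_1,\dots,\mathsf{Exp}_k$. The long bound of each has the same form as the short bound of the next. The long bound of the last is $\exp(cN^{k+1})$.

The **class of a vertex** $v$ is the growth class of the short bound of the first scale $\theta$ with $v\in W_0(G,\theta)$. It is $\infty$ if there is no such scale. The class does not depend on $p$.

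**Theorem 7.** Let $v$ be an inner vertex of an arena. Fix a distribution on the edges of each chance vertex, with all probabilities at least $p$. There is a policy $\pi$, and for each $N$ an adversary strategy $\tau_N$ depending only on the current vertex and loads, such that both of the following functions belong to the class of $v$:

- $\mathrm{up}(N)$, the supremum of $\mathbb E[T_N]$ over the runs from $v$ that follow $\pi$;
- $\mathrm{low}(N)$, the infimum of $\mathbb E[T_N]$ from $v$ over all agent strategies, played against $\tau_N$ with the fixed distributions.

*Proof.* We have $1\le\mathrm{low}\le\mathrm{up}$. If the class is finite, (A) at level $0$ gives $\pi$ and the upper bound. Otherwise any policy will do. It remains to bound $\mathrm{low}$ from below when the class is not $\Theta(1)$.

Apply (B) at level $0$ to the preceding scale, or to the last scale if the class is $\infty$. The adversary can ensure $T_N>h=\lfloor\mathrm{long}(N)\rfloor$ with probability at least a constant $\gamma>0$. We may assume $h\ge2$.

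Consider the finite game on pairs of a vertex and a load vector, stopped at time $T_N$, in which $\bot$ loops forever. The agent pays $\sum_{i<T_N}\beta^i$, where $\beta=1-1/h$. The value of this game is at least $\gamma h\beta^h\ge\gamma h/4$. In a finite discounted stochastic game of perfect information, both players have optimal strategies that are deterministic and stationary (Shapley 1953). Let $\tau_N$ be such a strategy for the adversary. The payment never exceeds $T_N$, so $\mathrm{low}(N)\ge\gamma h/4$. This settles the finite classes.

For the class $\infty$ we have shown $\mathrm{low}(N)\ge\exp(\Omega(N^{k+1}))$. Fixing $\tau_N$ leaves an MDP with $z=O(N^k)$ states, whose non-zero transition probabilities are at least $p$. If $\mathrm{low}(N)$ is finite, this MDP has a memoryless strong-cyclic solution. From each state that it reaches, this solution finishes within $z$ steps with probability at least $p^z$. Hence $\mathrm{low}(N)\le zp^{-z}=\exp(O(N^k))$, which is impossible for large $N$. $\blacksquare$

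**Theorem 8** (Classification). Let $Q$ be a mixed QNP with $k$ numerical variables.

1. $\mathrm{Opt}_Q$ belongs to the class of $s_0$ in $G(Q)$. If this class is $\infty$, then for each large $N$ some instance of size $N$ has no controller that reaches the goal almost surely.
2. There is a policy $\pi$, independent of $N$ and $p$, such that $\mathrm{Time}_\pi$ belongs to the same class.
3. For every policy $\pi$, $\mathrm{Time}_\pi$ belongs to the class of $s_0$ in $G(Q,\pi)$.

*Proof.* Apply Theorem 7 to $G(Q)$ with uniform distributions.

**Upper bound.** Executing $\pi$ in an instance of size $N$ produces a run that follows $\pi$. No load exceeds $N$, because a variable can be lowered at most $N$ times without an increment. So $T_N$ is twice the number of actions needed to reach the goal, and $\mathrm{Opt}_Q(N)\le\mathrm{Time}_\pi(N)\le\mathrm{up}(N)$.

**Lower bound.** We build an instance of size $N+1$ whose states also record the loads, until one of them exceeds $N$. The initially positive variables start at $N+1$, and fair actions choose their abstract successors uniformly. For an adversarial action, $\tau_N$ selects the abstract successor. An increment sets its variable to $N+1$. A decrement lowers its variable by one or to zero, as the selected successor requires.

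A positive variable then equals $N+1$ minus its load, so these transitions are legal as long as the loads stay at most $N$. From the first step at which they do not, use any legal transitions.

A controller for this instance defines an agent strategy against $\tau_N$, and $T_N$ is at most twice the number of actions that it needs. Every controller therefore has expected time at least $\mathrm{low}(N)/2$. Growth classes are unchanged by constant factors and by shifting $N$. Moreover, a finite MDP in which the goal can be reached almost surely has a controller with finite expected time. This proves 1 and 2.

For 3, apply the same argument to $G(Q,\pi)$, with any legal transitions for the actions that $\pi$ does not select. $\blacksquare$

## FOND⁺ Planning and Polynomial Time

An **end component** of an arena is a non-empty, strongly connected set of edges between inner vertices that contains all the outgoing edges of its chance vertices. It is **balanced** if every counter decremented in it is also refilled in it.

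**Theorem 9.** Let $G$ have $k$ counters and a single edge at each agent vertex. Then $v\in W_0(G,\mathsf{Pol}_k)$ iff neither $\bot$ nor a balanced end component is reachable from $v$.

*Proof.* **Forward implication.** Every run follows the only policy, so by (A) every run from $v$ has $\mathbb E[T_N]=O(N^k)$. Let $n$ be the number of inner vertices. If $\bot$ were reachable, some run would follow a simple path to it with positive probability, and would have $\mathbb E[T_N]=\infty$ for $N\ge n$.

Suppose that a balanced end component with $\ell$ edges is reachable. Take a run that follows a simple path to it with positive probability, and then chooses uniformly among the component's edges at each vertex. Inside the component, any given edge of it is traversed in the next $\ell$ steps with probability at least $\ell^{-\ell}$.

Let $N\ge n$. A load can exceed $N$ only if its counter is decremented in the component and goes at least $N-n$ steps there without a refill. Given that the path was followed, this happens by time $t$ with probability at most
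$$kt\,(1-\ell^{-\ell})^{\lfloor (N-n)/\ell\rfloor}.$$
So $\mathbb E[T_N]\ge\exp(\Omega(N))$, a contradiction.

**Backward implication.** We show by induction on $k$ that, if $d\ge k$ and $v\notin W_0(G,\mathsf{Pol}_d)$, then $\bot$ or a balanced end component is reachable from $v$.

Each vertex deleted by safe has an edge to $\bot$ or to a vertex deleted earlier. So $v$ reaches $\bot$, in which case we are done, or it reaches a set $Z=Y\setminus W_1(G^+[Y],\mathsf{Pol}_d)$. Let $H$ be the final arena in that call. Its inner vertices are $Z$, it has no edges to either terminal, and all its candidates are empty.

Take a bottom strongly connected component $S$ of $H$ that is reachable from $v$. Its edges form an end component of $G$. If it is balanced we are done, and this covers $k=0$.

Otherwise some counter $X$ is decremented but not refilled in $S$. Let $U=\{X\}$, and let $u\in S$ have the least $U$-rank $i$ in $S$, with ranks as in the proof of Theorem 6. Then $S\subseteq D^U_i$, so $\bot$ is not reachable from $u$ in $H[U,D_i^U]$. On the other hand, $u\notin W_0(H[U,D_i^U],\mathsf{Pol}_{d-1})$. By induction, $u$ reaches a balanced end component of that arena. None of its edges was redirected, so none touches $X$. It is therefore a balanced end component of $G$. $\blacksquare$

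**Theorem 10.** Let $Q$ be a mixed QNP with $k$ numerical variables.

1. If $\pi$ solves $P_c(Q)$, then $\mathrm{Time}_\pi(N)=O(N^k)$. Otherwise $\mathrm{Time}_\pi(N)\ge e^{\Omega(N)}$.
2. If $P_c(Q)$ has a solution, then $\mathrm{Opt}_Q(N)=O(N^k)$. Otherwise $\mathrm{Opt}_Q(N)\ge e^{\Omega(N)}$.

*Proof.* By (F1) and (F2), an infinite $\pi$-trajectory is fair iff the edges of $G(Q,\pi)$ that it traverses infinitely often form a balanced end component. Every reachable end component arises in this way from some trajectory. The finite maximal trajectories that miss the goal are the paths to $\bot$. So, by Theorem 9, $\pi$ solves $P_c(Q)$ iff $s_0\in W_0(G(Q,\pi),\mathsf{Pol}_k)$.

If $s_0$ is in this set, its class is polynomial by definition. If it is not, (B) gives runs with exponential expected finishing time, and (A) then excludes every polynomial class. Claim 1 now follows from Theorem 8(3).

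The first part of claim 2 follows from $\mathrm{Opt}_Q\le\mathrm{Time}_\pi$. For the second, apply claim 1 to the policy of Theorem 8(2). $\blacksquare$

Arbitrary FOND⁺ problems have no numerical variables, but their assumptions can be read as deadlines. Given $P_c=\langle P,C\rangle$, choose any set of **random** actions among those that occur in an assumption $A/\emptyset$. Build an arena from $P$ as before, with chance vertices for the random actions.

Add a counter for each $A/B\in C$ and each transition $(s,a,s')$ where $a\in A$ is not random. The counter is decremented by the other outcomes of $a$ in $s$. It is refilled by the transition itself and by all the actions in $B$. Thus $T_N$ is the time until the goal is reached, or until some promised outcome has been withheld more than $N$ times in a row with no intervening action from $B$.

**Theorem 11.** For any FOND⁺ problem $P_c$ and any such choice of random actions, a policy solves $P_c$ iff the supremum of $\mathbb E[T_N]$ over its runs is polynomially bounded. If $P_c$ has no solution, then for any fixed chance probabilities of at least $p$, the adversary can force $\mathbb E[T_N]\ge e^{\Omega(N)}$ against all agent strategies.

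*Proof.* Consider the edges that an infinite trajectory traverses infinitely often. The trajectory violates no assumption through a random action iff these edges form an end component. It violates $A/B$ through another transition $(s,a,s')$ iff they decrement the corresponding counter and do not refill it. So it is fair iff they form a balanced end component.

The first claim follows from Theorems 9 and 6, applied to the arena restricted to the policy. If there is no solution, the policy of Theorem 7 is not polynomial. Then the class of $s_0$ is not polynomial, and the strategies $\tau_N$ give the second claim. $\blacksquare$

## Complexity

**Theorem 12.** For a mixed QNP $Q$, the class of $\mathrm{Opt}_Q$ and a policy that attains it can be computed in time $2^{O(|Q|^2)}$. If every instance has a controller that reaches the goal almost surely, then one policy does so in all of them. Deciding whether this is the case is EXP-complete.

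*Proof.* In an arena $G$ with $n$ inner vertices, computing a winning set takes $O(2^k(n+1)^2)$ direct calls to other winning sets. The recursion has depth at most $3(k+1)$. The sets, and the policies constructed with them in Theorem 6, are therefore computed in time $(2^k|G|)^{O(k+1)}$. There are $2k+1$ scales, and $|G(Q)|=2^{O(|Q|)}$.

By Theorem 8, all instances are solvable iff the class is finite, and then one policy solves them all. For $k=0$ with all actions fair, this is the existence of a strong-cyclic plan, which is EXP-hard (Rintanen 2004). $\blacksquare$

FOND⁺ solutions can be verified in time polynomial in the policy graph (Rodriguez et al. 2021). Unless P = NP, there is no such test for the larger set of policies that solve all finite instances.

**Theorem 13.** Given a mixed QNP and a policy whose reachable abstract states are listed explicitly, it is NP-hard to decide whether the policy reaches the goal almost surely in every instance.

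*Proof.* We adapt the hardness proof for Rabin conditions by Emerson and Jutla (1988), giving the choice of literals to chance. Given a 3-CNF formula, introduce an initially positive variable $X_\ell$ for each literal $\ell$. The policy repeats three actions:

1. an adversarial action selects a clause;
2. a fair action selects a literal $\ell$ of that clause;
3. an action decrements $X_\ell$ and increments $X_{\neg\ell}$.

If $X_\ell$ becomes zero, a final action achieves the goal. At most one variable is ever zero, so there are polynomially many reachable abstract states.

Suppose that some assignment satisfies the formula, and take an instance of size $N$. From any point, with probability at least $p^{kN}$, only true literals are selected until $kN$ repetitions have passed or the goal is reached. The variables of true literals are not incremented in that time, so one of them reaches zero. Hence the goal is reached almost surely.

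Suppose that the formula is unsatisfiable. We build an instance of size $2$ whose values encode an assignment, with $X_\ell=1$ for true literals and $X_\ell=2$ for false ones. The instance always selects a clause that the current assignment falsifies. Whichever literal $\ell$ is then chosen, it lowers $X_\ell$ from $2$ to $1$ and raises $X_{\neg\ell}$ from $1$ to $2$. The values again encode an assignment, so the goal is never reached. $\blacksquare$

## Related Work

The results connect generalized planning, games on graphs, and the asymptotic analysis of counter programs.

Termination and plan existence for QNPs were settled by Srivastava et al. (2011) and Bonet and Geffner (2020). Srivastava et al. (2015) compare several semantics for numerical effects. The combination with fair and adversarial actions is due to Rodriguez et al. (2021, 2022), whose solution concept Theorem 10 characterizes. Hofmann and Geffner (2024) obtain general FOND policies from safe policies for the all-outcome determinization. Their criterion concerns solvability, which corresponds here to the boundary between the finite classes and $\infty$.

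Our arenas are a stochastic version of the consumption games of Brázdil et al. (2012), seen from the side of the player who wants a resource to run out. Those authors relate the existence of sufficient capacities to Streett games. Qualitative questions with chance have been studied for consumption MDPs (Blahoudek et al. 2020) and for finitary Streett objectives (Chatterjee, Henzinger, and Horn 2009). Theorem 7 determines how long the resources last when no capacity is sufficient.

Memoryless policies and algorithms for stochastic Rabin games are due to Chatterjee, de Alfaro, and Henzinger (2005), and Banerjee et al. (2023) treat Rabin games under transition fairness. These already give an exponential-time test for the solvability of $P_c(Q)$, which we do not claim as new. Definition 5 follows the pattern of recursive algorithms that remove attractors and subgames (Zielonka 1998), and the adversary's rounds resemble the usual strategies for Streett conditions. The scales, the levels of luck, the waiting stage and the matching bounds of Theorem 6 are what we add.

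Without chance or a second player, exact polynomial degrees are known for size-change systems (Colcombet, Daviaud, and Zuleger 2014; Zuleger 2015). For vector addition systems, where counters are unbounded and updates are exact, Ajdarów and Kučera (2021) study non-stochastic games and Brázdil et al. (2019) study linear expected time in MDPs. The closest result that we know is by Ajdarów (2025; see also Ajdarów 2026). It shows that a strongly connected MDP of that kind has either a tight polynomial estimate of integer degree or a lower estimate of $2^{\sqrt N}$, up to an arbitrarily small slack in the exponent of $N$. That model is different from ours and has one player, and the result does not determine the exponent in the exponential case.

## Summary

For QNPs with fair boolean actions and adversarial actions, the worst-case expected time over finite instances falls into one of $2k+2$ growth classes. The best class is computable and is attained by a memoryless qualitative policy. The FOND⁺ solutions are precisely the policies in the polynomial classes. So when a complete FOND⁺ planner reports failure on such a problem, it certifies that no controller achieves polynomial expected time on all the instances.

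The lower bounds use the freedom that QNPs leave in the amounts of change. A particular domain abstracted by $Q$ may contain only some of the instances of $Q$. It then inherits the upper bounds, but it may be easier than the worst case.
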